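# Approximate Differential Privacy Cannot Always Be Written as a Constraint: A Tight Separation for Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a private learner always be obtained by minimizing the empirical risk over distributions on models, under a constraint or a penalty fixed before seeing the data? We show that it cannot, even for mean estimation with the squared loss, when the released model is a draw from the minimizer.

For any small fixed target error, we build a convex data domain in $\mathbb R^d$ on which an $(\varepsilon,\delta)$-private learner needs only $O(\log(1/\delta)/\varepsilon)$ records. Every private penalized learner needs $\Omega(\sqrt{d\log(1/\delta)}/\varepsilon)$ records, provided that $\varepsilon<1$ and $e^{-cd}\le\delta\le(\varepsilon/d)^2$. The constants depend on the target error. The bound is tight, since Gaussian output perturbation attains it. A smaller power of $d$ is necessary for every learner whose expected model is monotone in the empirical mean.

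In infinite dimension, one domain is privately learnable at every accuracy, while no penalized learner on $n$ records reaches error $1/400$, for any finite $\varepsilon$ and any $\delta\le10^{-4}n^{-2}$.

**Keywords:** differential privacy, empirical risk minimization, regularization, mean estimation, lower bounds.

## Introduction

Learning is usually specified by an optimization problem, and privacy by a comparison between runs on neighboring datasets. It would be convenient to merge the two. One would choose a suitable constraint once, minimize the training loss under it, and obtain a private model.

Berthier [4, Section 3.1 and Conclusion] raises this as an open problem. She observes that the optimization variable must be a distribution on models, and that the worst case over datasets is the hard part to encode. She also suggests that the definition of privacy may have to be weakened.

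We study a permissive version of the question. The constraint can be any set of distributions, or any penalty on distributions. It may be non-convex, random, and tailored to the data domain, the sample size and the privacy parameters. Ties may be broken in any way. We ask only that the penalty be independent of the records and that the released model be drawn from the minimizer.

The answer is negative for the simplest smooth, strongly convex loss. On a suitable domain in $\mathbb R^d$, no penalty improves on Gaussian output perturbation by more than a constant factor, at any sample size. Yet another private algorithm reaches a fixed small error there with no dependence on $d$. That algorithm reads nothing but the empirical mean, so the penalized learner has all the information it needs. What holds it back is that it must be a minimizer.

Section 1 reviews earlier work and Section 2 sets up the problem. Section 3 states the separation and proves the lower bounds. Section 4 examines other notions of privacy. Two proofs are deferred to the appendix. A star marks the section containing the new results.

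## 1 Motivation: Privacy Inside the Objective

There are good reasons to expect penalties to suffice. Objective perturbation [7] and the projection mechanism [17] minimize a randomly penalized risk. The exponential mechanism minimizes the risk plus an entropy term, a fact exploited by Huang and Kannan [12]. With a quadratic term added, it achieves the optimal rates for private convex Lipschitz optimization [11]. Outside privacy, a well chosen regularizer is nearly optimal for a broad class of online convex problems [21], although regularization has known limits in multiclass learning [2].

Two general results point the same way.

- Wang, Lei and Fienberg [23] show that private learnability is equivalent to the existence of a private algorithm that asymptotically minimizes the empirical risk. This does not identify an objective that the algorithm minimizes.
- Beimel, Nissim and Stemmer [3] show that, for $\delta=0$, any private learner can be replaced by an exponential mechanism on a random set of models chosen in advance.

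The usual examples in which $\delta>0$ helps a great deal rely on noisy thresholding of a histogram [5, 16]. They do not settle our question, because soft thresholding is itself minimization with an $\ell_1$ penalty.

The closest lower bounds we know concern unbiased estimators. Kamath et al. [15] quantify the cost of low bias under privacy. Nikolov and Tang [18] show that Gaussian noise is nearly optimal among unbiased private mean estimators. Unbiased learners are a special case of penalized ones (Section 2.2). A general penalty can also shrink, project and threshold, and these operations remove the dimension from many estimation problems. Our lower bound has to survive all of them.

## 2 Private and Penalized Learners

### 2.1 Definitions

Let $W$ be a convex subset of the unit ball of $\mathbb R^d$ or $\ell_2$. A dataset is $\mathcal D=(x_1,\dots,x_n)\in W^n$. Its mean is $\bar x$ and its empirical risk is

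$$L_{\mathcal D}(\theta)=\frac1n\sum_{i=1}^n\|\theta-x_i\|^2 .$$

A learner outputs a model $\theta\sim\mu_{\mathcal D}$ with finite second moment. The model need not lie in $W$. We write $m_{\mathcal D}$ for its expectation, and $L_{\mathcal D}(\mu)=\mathbb E_{\theta\sim\mu}L_{\mathcal D}(\theta)$. The worst-case excess risk is

$$\mathrm{Err}=\sup_{\mathcal D\in W^n}\ \mathbb E_{\theta\sim\mu_{\mathcal D}}\|\theta-\bar x\|^2 .$$

**Definition 2.1 (Differential privacy).** *A learner is $(\varepsilon,\delta)$-DP if $\mu_{\mathcal D}(S)\le e^\varepsilon\mu_{\mathcal D'}(S)+\delta$ for every event $S$ and all $\mathcal D,\mathcal D'\in W^n$ differing in one record.*

**Definition 2.2 (Penalized learner).** *A learner is penalized with tolerance $\eta\ge0$ if there is a function $R$ from distributions with finite second moment to $\mathbb R\cup\{+\infty\}$, not identically infinite, such that*

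$$L_{\mathcal D}(\mu_{\mathcal D})+R(\mu_{\mathcal D})\le\inf_\mu\big\{L_{\mathcal D}(\mu)+R(\mu)\big\}+\eta\qquad\text{for all }\mathcal D\in W^n. \tag{1}$$

*We also allow the learner to draw a seed $\xi$ independently of the data and to satisfy (1) conditionally on $\xi$, with a penalty $R_\xi$. The seed is not released. Unless stated otherwise, $\eta=0$.*

**Definition 2.3 (Monotone learner).** *A learner is monotone if $\langle m_{\mathcal D}-m_{\mathcal D'},\bar x-\bar x'\rangle\ge0$ for all $\mathcal D,\mathcal D'\in W^n$, with means $\bar x,\bar x'$.*

Expanding the squares shows that monotonicity is equivalent to

$$L_{\mathcal D}(\mu_{\mathcal D})+L_{\mathcal D'}(\mu_{\mathcal D'})\le L_{\mathcal D}(\mu_{\mathcal D'})+L_{\mathcal D'}(\mu_{\mathcal D}).$$

In words, two data holders cannot lower their total expected training loss by exchanging their models.

### 2.2 Examples

Definition 2.2 covers the following learners.

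- *Constrained minimization:* $R$ is zero on a fixed set of distributions and infinite elsewhere.
- *Objective perturbation:* $R_\xi(\mu)=\mathbb E_\mu[r(\theta)-2\langle\xi,\theta\rangle]$, with any noise $\xi$ and any regularizer $r$. For $r=0$ this is output perturbation, $\theta=\bar x+\xi$. Other choices give projections and soft or hard thresholding.
- *The exponential mechanism:* $R(\mu)=KL(\mu\|\pi)/\beta$, with any prior $\pi$.
- *Every unbiased learner:* take $R(\mu)=-\mathbb E_\mu\|\theta-\mathbb E_\mu\theta\|^2$. The objective becomes $\|\mathbb E_\mu\theta-\bar x\|^2$ plus a constant.

For $0<\varepsilon<1$, Gaussian noise of variance greater than $2\Delta^2\log(1.25/\delta)/\varepsilon^2$ per coordinate makes a query of Euclidean sensitivity $\Delta$ satisfy $(\varepsilon,\delta)$-DP [9]. The mean has sensitivity at most $2/n$. By using this mechanism or returning $0$, we get on every $W\subset\mathbb R^d$ a private penalized learner with

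$$\mathrm{Err}\le\min\Big\{1,\ \frac{8d\log(2/\delta)}{n^2\varepsilon^2}\Big\}. \tag{2}$$

### 2.3 Properties

We use only one property of penalized learners. It is the classical cyclic monotonicity of minimizers [19].

**Lemma 2.1 (Cycle inequality).** *Let $\mathcal D_0,\mathcal D_1,\dots,\mathcal D_J=\mathcal D_0$ have means $u_0,\dots,u_J$. A penalized learner with tolerance $\eta$ satisfies*

$$\sum_{i=1}^J\langle m_{\mathcal D_i},u_i-u_{i-1}\rangle\ge-\frac{J\eta}2 .$$

*In particular, it is monotone when $\eta=0$.*

*Proof.* Fix the seed. In (1) for $\mathcal D_{i-1}$, compare $\mu_{\mathcal D_{i-1}}$ with $\mu_{\mathcal D_i}$, and sum over $i$. The penalties and second moments are finite and cancel. What remains is $2\sum_i\langle m_{\mathcal D_i}-m_{\mathcal D_{i-1}},u_{i-1}\rangle\le J\eta$. Rearrange the sum and average over the seed. The case $J=2$ gives monotonicity. □

## 3 The Cost of a Penalty*

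### 3.1 Main Results

Below, $c$ and $C$ denote positive absolute constants.

**Theorem 3.1 (Tight separation in dimension $d$).** *For every $0<\alpha<1/400$ and $d\ge2$, there is a convex polytope $W$ in the unit ball of $\mathbb R^d$ such that the following hold for all $0<\varepsilon<1$.*

*(a) If $0<\delta<1/2$ and $n\ge C\alpha^{-6}\varepsilon^{-1}\log\frac1{\alpha\delta}$, there is an $(\varepsilon,\delta)$-DP learner with $\mathrm{Err}\le\alpha$. It depends on the data only through $\bar x$.*

*(b) If $e^{-c\alpha^4d}\le\delta\le(\varepsilon/d)^2$, then for every $n$, every $(\varepsilon,\delta)$-DP penalized learner with tolerance $\eta$ satisfies*

$$\mathrm{Err}+d\eta\ \ge\ \min\Big\{\frac1{400},\ c\alpha^4\,\frac{d\log(1/\delta)}{n^2\varepsilon^2}\Big\}.$$

*(c) For $\delta$ in the same range, every $(\varepsilon,\delta)$-DP monotone learner with $\mathrm{Err}<1/400$ has*

$$n\ \ge\ c\,\frac{\log(1/\delta)}{\varepsilon}\Big(\frac{\alpha^4d}{\log(1/\delta)}\Big)^{1/10}.$$

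For fixed $\alpha$ and $\eta=0$, part (b) matches (2) up to a constant factor, simultaneously in $d$, $n$, $\varepsilon$ and $\delta$. Reaching error $\alpha$ with a penalty therefore takes $\Theta(\sqrt{d\log(1/\delta)}/\varepsilon)$ records, as many as on the whole unit ball. Without that restriction, $O(\log(1/\delta)/\varepsilon)$ records suffice.

**Theorem 3.2 (Impossibility in infinite dimension).** *There is a convex subset $W$ of the unit ball of $\ell_2$ on which Theorem 3.1(a) holds for all $0<\alpha<1/400$ at once. On this set, for every $n$ and every finite $\varepsilon$, an $(\varepsilon,\delta)$-DP learner has $\mathrm{Err}>1/400$ in each of the following cases:*

*(i) it is penalized with tolerance at most $1/(400n^2)$, and $\delta\le10^{-4}n^{-2}$;*

*(ii) it is penalized with tolerance at most $1/(400n^2)$, its models lie in the unit ball, and $\delta\le1/(100n)$;*

*(iii) it is monotone, and $\delta\le10^{-8}n^{-10}$.*

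### 3.2 Proof Overview

The domain contains a deep tree with many nearly orthogonal edges at each node. Edges are short, so a few records can move the empirical mean along one of them. A private learner has almost no response in such a direction, since only those few records say which edge was taken.

We move the mean from the root to a random leaf, one edge at a time, and bring it back along a straight line. Privacy makes the outward part of the sum in Lemma 2.1 nearly zero. Accuracy makes the return part negative. The cycle inequality rules out having both.

An unrestricted learner can lag behind the data. It reports a node only when many records have gone well past it. This costs little accuracy, but no minimizer can behave that way along the entire path.

Several ingredients have earlier sources. Summing a minimizer's responses along a sequence of datasets underlies the analysis of follow-the-leader methods [14], which was combined with privacy in [1]. Here the sequence replaces records instead of accumulating them, and can have length of order $n^2$. The embedded tree is a Euclidean relative of Schulman's tree codes [20]. Using group privacy to gain a factor in $\log(1/\delta)$ follows Steinke and Ullman [22]. The algorithm uses noisy thresholding as in [5, 16], with truncated Laplace noise [10].

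### 3.3 The Data Domain

Let $T(h,b)$ be the complete $b$-ary tree of depth $h$, where $b\ge2$ and $h\ge4$ is a power of two. We take a collection of such trees and identify their roots. We write $\omega\preceq\nu$ when $\omega$ is an ancestor of $\nu$ or equals it.

Give the non-root nodes orthonormal *edge vectors* $\mathbf e_\nu$. A node $\nu$ of $T(h,b)$ also has a *prefix vector*

$$\mathbf p_\nu=\frac1{\sqrt h}\sum_{\text{root}\ne\omega\preceq\nu}\mathbf e_\omega ,$$

and $\mathbf p_{\text{root}}=0$. If nodes are read as words, the mean of prefix vectors records how often each prefix occurs in a corpus.

We call edge vectors and prefix vectors *atoms*. A linear map $G$ has *distortion at most $\zeta$* if, for all atoms $\mathbf y,\mathbf y'$,

$$\|G\mathbf y\|\le1,\qquad|\langle G\mathbf y,G\mathbf y'\rangle-\langle\mathbf y,\mathbf y'\rangle|\le\zeta. \tag{3}$$

Both inequalities extend to convex combinations of atoms. We put $e_\nu=G\mathbf e_\nu$ and $p_\nu=G\mathbf p_\nu$. **The domain $W$ is the convex hull of all the $e_\nu$ and $p_\nu$.** It contains $0$.

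A tree is *$(\tau,N)$-spread* if, for every internal node and every vector $\theta$, at most $N$ children $\omega$ of that node satisfy $|\langle\theta,e_\omega\rangle|>\tau\|\theta\|$.

For Theorem 3.2 we use all the trees $T(h,b)$, and $G$ is the identity. The distortion is zero. By Bessel's inequality, every tree is $(\tau,\tau^{-2})$-spread for every $\tau>0$.

For Theorem 3.1 we use a random projection, analyzed in Appendix A.1.

**Lemma 3.3 (Embedding).** *Let $0<\zeta\le1/10$ and suppose that $H=\zeta^2d/400\ge4$. Take all trees $T(h,2^\ell)$ with $\ell\ge1$ an integer and $h\ell\le H$. There is a linear map $G$ into $\mathbb R^d$, of distortion at most $\zeta$, under which each $T(h,2^\ell)$ is $(4\sqrt{\ell/d},\,d)$-spread.*

### 3.4 Algorithm

Let $q\ge4$ be a power of two. Call a tree *deep* if $h\ge q^2$. In a deep tree, a node of depth $ih/q$ is a *checkpoint of level $i$*, for $0\le i\le q$. The algorithm considers two kinds of candidates, with scores depending on a vector $u$.

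- Each edge vector $e_\nu$ is a candidate, with score $q\langle u,e_\nu\rangle$.
- For each checkpoint $\nu$ of level $1\le i\le q-1$, the vector $p_\nu$ is a candidate. Its score is $q\max_{\nu'}\langle u,p_{\nu'}-p_\nu\rangle$, where $\nu'$ ranges over the checkpoints of level $i+1$ below $\nu$.

A checkpoint is thus scored by the data that lie beyond it.

**Algorithm 1: Private mean estimation with delayed checkpoints**

1. Set $M=65q^4$, $\varepsilon'=\varepsilon/(4M)$, $\Delta=2q/n$ and $w=1/(4q)$.
2. Compute all scores at $u=\bar x$. Add to each an independent noise with density proportional to $e^{-\varepsilon'|z|/\Delta}$ on $[-w,w]$.
3. Let $V$ be the span of the candidates whose noisy score exceeds $1/(2q)$.
4. Return the orthogonal projection of $\bar x$ on $V$, plus isotropic Gaussian noise in $V$ of variance $32\log(3/\delta)/(n\varepsilon)^2$ per coordinate.

**Proposition 3.1 (Privacy and accuracy).** *Let $0<\varepsilon<1$ and $0<\delta<1/2$. Suppose that the distortion is at most $1/(16q^2)$ and that $n\ge32Mq^2\varepsilon^{-1}\log(1+4M/\delta)$. Then Algorithm 1 is $(\varepsilon,\delta)$-DP on $W^n$ and has $\mathrm{Err}\le13/q$.*

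The proof is in Appendix A.2.

### 3.5 Lower Bounds

Throughout this subsection, the distortion is at most $1/10$ and the collection contains a $(\tau,N)$-spread tree $T(h,b)$. We fix an $(\varepsilon,\delta)$-DP learner on $n$ records, an integer $1\le k\le n$, and a scale $s$ such that

$$0<s\le\frac12,\qquad4ns\le k\sqrt h,\qquad\mathrm{Err}\le\frac{s^2}{100}. \tag{4}$$

In particular, $\|m_{\mathcal D}-\bar x\|\le s/10$ on every dataset. Define

$$\gamma=\frac{e^{k\varepsilon}N}{b}+\delta\sum_{j=0}^{k-1}e^{j\varepsilon},\qquad\kappa=\tau+\sqrt\gamma .$$

#### 3.5.1 Directions Known to Few Records

**Lemma 3.4 (Small response).** *Fix an internal node of the tree and a dataset $\mathcal D_*$. For each child $\omega$, let $\mathcal D_\omega$ differ from $\mathcal D_*$ in at most $k$ records and have a mean of norm at most $3s/2$. Then*

$$\frac1b\sum_\omega|\langle m_{\mathcal D_\omega},e_\omega\rangle|\le2s\kappa .$$

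*If $s=1/2$ and the models lie in the unit ball, this also holds with $\kappa=\tau+\gamma$.*

*Proof.* Let $S_\omega=\{\theta:|\langle\theta,e_\omega\rangle|>\tau\|\theta\|\}$. Each $\theta$ lies in at most $N$ of these sets, so $\sum_\omega\mu_{\mathcal D_*}(S_\omega)\le N$. Applying Definition 2.1 at most $k$ times gives

$$\frac1b\sum_\omega\mu_{\mathcal D_\omega}(S_\omega)\le\gamma .$$

Under $\mu_{\mathcal D_\omega}$ we have $(\mathbb E\|\theta\|^2)^{1/2}\le3s/2+s/10\le2s$. By Cauchy–Schwarz,

$$|\langle m_{\mathcal D_\omega},e_\omega\rangle|\le\tau\,\mathbb E\|\theta\|+\mathbb E\big[\|\theta\|\mathbf 1_{S_\omega}\big]\le2s\Big(\tau+\sqrt{\mu_{\mathcal D_\omega}(S_\omega)}\Big).$$

Average over $\omega$ and use concavity of the square root. When $\|\theta\|\le1$, the middle expression is at most $\tau+\mu_{\mathcal D_\omega}(S_\omega)$, which gives the last claim. □

Now draw a uniformly random path $\nu_0,\dots,\nu_h$ from the root to a leaf. Write

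$$t=\frac s{\sqrt h},\qquad e_i=e_{\nu_i},\qquad u_i=s\,p_{\nu_i}=t(e_1+\dots+e_i),\qquad v=u_h .$$

By (3), we have $\|u_i\|\le s$ and $\|v\|^2\ge0.9s^2$.

Let $z$ be a nonnegative combination of edge vectors whose coefficients sum to at most $2t$. Let $\mathcal D[u_i,z]$ consist of $n-k$ copies of $u_i$ followed by $k$ copies of $u_i+(n/k)z$. These records lie in $W$, because $0\in W$ and $s+2tn/k\le1$ by (4). The dataset has mean $u_i+z$. It differs in at most $k$ records from the constant dataset $\mathcal D[u_i,0]$.

#### 3.5.2 Penalized Learners

**Proposition 3.2.** *Assume (4) and $\kappa\le h^{-1/2}/32$. If the learner is penalized with tolerance $\eta$, then $\eta\ge s^2/(12h)$.*

*Proof.* Consider the following cycle of datasets.

- $\mathcal D_0$ consists of $n$ copies of $0$.
- $\mathcal D_i=\mathcal D[u_{i-1},te_i]$ for $1\le i\le h$. Its mean is $u_i$.
- $\mathcal D_{h+1}$ consists of $n$ copies of $v/2$, and $\mathcal D_{h+2}=\mathcal D_0$.

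Write $m_i=m_{\mathcal D_i}$. For every path, Lemma 2.1 gives

$$t\sum_{i=1}^h\langle m_i,e_i\rangle-\frac12\langle m_{h+1}+m_0,v\rangle\ge-\frac{(h+2)\eta}2. \tag{5}$$

Conditionally on $\nu_{i-1}$, the node $\nu_i$ is a uniform child. Lemma 3.4 with $\mathcal D_*=\mathcal D[u_{i-1},0]$ yields $\mathbb E|\langle m_i,e_i\rangle|\le2s\kappa$. The first term of (5) therefore has expectation at most $2s^2\kappa\sqrt h\le s^2/16$.

For the second term, accuracy gives $\|m_{h+1}-v/2\|\le s/10$ and $\|m_0\|\le s/10$. Hence

$$\frac12\langle m_{h+1}+m_0,v\rangle\ge\frac{\|v\|^2}4-\frac{s\|v\|}{10}\ge\frac{s^2}8 .$$

Taking expectations in (5) gives $(h+2)\eta\ge s^2/8$. Finally, $8(h+2)\le12h$ because $h\ge4$. □

#### 3.5.3 Monotone Learners

Monotonicity only compares two datasets at a time. To carry information along the path, we pair each step forward with a very small step backward along an earlier edge.

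**Proposition 3.3.** *Assume (4) and $\kappa\le h^{-5/2}/32$. Then the learner is not monotone.*

*Proof.* Suppose that it is. For $1\le j\le i\le h$, let $m_i^j$ be the expected model on

$$\mathcal D_i^j=\mathcal D\Big[u_{i-1},\ te_i+t\,\frac{h-i}h\,e_j\Big].$$

This dataset has mean $u_i+t\frac{h-i}he_j$, of norm at most $3s/2$. The dataset $\mathcal D_h^j$ does not depend on $j$ and has mean $v$. Call its expected model $m_h$.

For $j\le i<h$, the means of $\mathcal D_{i+1}^j$ and $\mathcal D_i^j$ differ by $te_{i+1}-(t/h)e_j$. Monotonicity gives

$$\langle m_{i+1}^j-m_i^j,e_j\rangle\le h\,\langle m_{i+1}^j-m_i^j,e_{i+1}\rangle. \tag{6}$$

Condition on $\nu_i$. The dataset $\mathcal D_i^j$ is then fixed, and $\mathcal D_{i+1}^j$ differs from $\mathcal D[u_i,0]$ in at most $k$ records. Lemma 3.4 applies to both, so the right side of (6) has expectation at most $4hs\kappa$. Conditioning on $\nu_{j-1}$ gives in the same way $\mathbb E\langle m_j^j,e_j\rangle\le2s\kappa$.

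Summing (6) over $i$, we obtain

$$\mathbb E\langle m_h,e_j\rangle\le2s\kappa\big(1+2h(h-j)\big)\le4s\kappa h^2 .$$

Multiply by $t$ and sum over $j$. This gives $\mathbb E\langle m_h,v\rangle\le4s^2\kappa h^{5/2}\le s^2/8$. Accuracy gives $\langle m_h,v\rangle\ge\|v\|^2-s\|v\|/10\ge0.8s^2$ on every path, a contradiction. □

### 3.6 Choice of Parameters

*Proof of Theorem 3.1.* Let $q$ be the power of two in $[16/\alpha,32/\alpha)$. Put $\zeta=1/(16q^2)$ and $H=\zeta^2d/400$. Then $H$ lies between two absolute constant multiples of $\alpha^4d$.

If $H<4$, the range of $\delta$ in (b) and (c) is empty for small enough $c$, and we take $W=\{0\}$. Otherwise we take the domain given by Lemma 3.3. Part (a) follows from Proposition 3.1.

For (b) and (c), let $\lambda=\log(1/\delta)$, which exceeds $1$. Set

$$\ell=\lceil2\log_2(1/\delta)\rceil\le4\lambda,\qquad b=2^\ell\ge\delta^{-2},\qquad k_0=\Big\lceil\frac\lambda{8\varepsilon}\Big\rceil,\qquad k=\min\{n,k_0\}.$$

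For small enough $c$, the assumption $\lambda\le c\alpha^4d$ ensures $H/\ell\ge4^5$.

We have $e^{k\varepsilon}\le3\delta^{-1/8}$ and $\sum_{j<k}e^{j\varepsilon}\le e^{k\varepsilon}/\varepsilon$. With $N=d$, $\tau=4\sqrt{\ell/d}$ and $\delta\le(\varepsilon/d)^2$, this gives

$$\gamma\le3d\,\delta^{15/8}+\frac{3\delta^{7/8}}\varepsilon\le\frac6d,\qquad\kappa\le7\sqrt{\frac\ell d}\le\frac1{32}\sqrt{\frac\ell H}. \tag{7}$$

The last step uses $\sqrt{H/d}=\zeta/20\le1/224$.

For a depth $h\ge4$ chosen below, take

$$s=\min\Big\{\frac12,\ \frac{k_0\sqrt h}{4n}\Big\}.$$

The first two conditions in (4) hold. This is immediate if $k=k_0$, and follows from $\sqrt h\ge2$ if $k=n$.

For (b), let $h$ be the largest power of two not exceeding $H/\ell$. The tree $T(h,b)$ belongs to the collection, and (7) gives $\kappa\le h^{-1/2}/32$. By Proposition 3.2, either $\mathrm{Err}>s^2/100$ or $d\eta\ge ds^2/(12h)\ge s^2/100$. Thus

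$$\mathrm{Err}+d\eta\ge\min\Big\{\frac1{400},\ \frac{k_0^2h}{1600n^2}\Big\}.$$

Since $k_0\ge\lambda/(8\varepsilon)$ and $h\ge H/(8\lambda)$, this proves (b).

For (c), let $h$ be the largest power of two not exceeding $(H/\ell)^{1/5}$. Again $T(h,b)$ belongs to the collection, and now $\kappa\le h^{-5/2}/32$. Proposition 3.3 gives $\mathrm{Err}>s^2/100$. If $\mathrm{Err}<1/400$, then $s<1/2$, which means $n>k_0\sqrt h/2$. This proves (c). □

*Proof of Theorem 3.2.* Use all trees and the identity map. Proposition 3.1 then applies for every $q$, which gives the upper bound.

For the lower bounds, suppose that $\mathrm{Err}\le1/400$. Take $s=1/2$, $k=1$, and the power of two $h\in[4n^2,8n^2)$. Then (4) holds.

Choose $\tau$ small, set $N=\tau^{-2}$, and then choose $b$ large. This brings $\kappa$ arbitrarily close to $\sqrt\delta$, whatever the finite value of $\varepsilon$. For models in the unit ball, the second form of Lemma 3.4 brings $\kappa$ arbitrarily close to $\delta$. The proof of Proposition 3.2 applies unchanged with that form.

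In cases (i) and (ii), the limiting value of $\kappa$ is at most $1/(100n)$, which is less than $h^{-1/2}/32$. Proposition 3.2 gives $\eta\ge1/(48h)>1/(400n^2)$, a contradiction. In case (iii), $\sqrt\delta\le10^{-4}n^{-5}<h^{-5/2}/32$, and Proposition 3.3 gives the contradiction. □

## 4 Other Notions of Privacy

### 4.1 Stronger Guarantees

No such separation exists when the competing learner satisfies pure privacy, or Rényi privacy growing at most linearly in the order. The following observation adapts the argument of [3].

**Proposition 4.1.** *Suppose that a learner on $n_0$ records from a convex domain $W$ has excess risk at most $\alpha$, and that $KL(\mu_{\mathcal D}\|\mu_{\mathcal D'})\le K$ for all pairs of datasets. Then for every $n$ and $\varepsilon>0$ there is an $(\varepsilon,0)$-DP penalized learner with $\mathrm{Err}\le\alpha+8K/(n\varepsilon)$.*

*Proof.* Project the given learner's models on the unit ball, which preserves both hypotheses. Let $\pi$ be its output distribution on one fixed dataset. Take $R(\mu)=KL(\mu\|\pi)/\beta$ with $\beta=n\varepsilon/8$.

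The minimizer has density proportional to $\exp(2\beta\langle\theta,\bar x\rangle-\beta\|\theta\|^2)$ with respect to $\pi$. Replacing one record changes the exponent by at most $\varepsilon/2$, so this learner is $(\varepsilon,0)$-DP. To bound its risk, compare it in (1) with the given learner's output on $n_0$ copies of $\bar x$. □

One can take $K=n_0\varepsilon_0$ for an $(\varepsilon_0,0)$-DP learner. One can take $K=\rho n_0^2$ if the Rényi divergence of every order $a>1$ between neighbors is at most $\rho a$ [6]. In both cases a penalty costs only a polynomial increase in the number of records.

### 4.2 Weaker Guarantees

Berthier considers total variation privacy, that is $(0,\delta)$-DP, as a possible relaxation [4, Section 2.4]. The mean of $400$ records sampled without replacement is unbiased, and hence penalized. It lies in the unit ball, has $\mathrm{Err}\le1/400$, and is $(0,400/n)$-DP.

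Theorem 3.2(ii) is therefore sharp in $\delta$ up to a constant factor. On that domain, for models in the unit ball, increasing $\varepsilon$ never makes a penalty work. One has to raise $\delta$ to the order of $1/n$, at which point the guarantee allows a raw record to be published with constant probability.

## Conclusion

Approximate differential privacy cannot in general be folded into empirical risk minimization as a data-independent constraint or penalty. For the squared loss, doing so can cost the full dimension dependence of the Gaussian mechanism. In infinite dimension it can make a learnable problem unlearnable. The obstruction extends to all monotone learners: on our domains, with $\delta$ in the stated ranges, an accurate private learner using few records must admit two datasets whose holders would gain in total by exchanging models.

The results have three limits. The domains are constructed for the purpose, and we make no claim about running time. The lower bounds concern the original loss and a model drawn from the minimizer, so they do not cover surrogate losses or arbitrary post-processing of the draw. Finally, the dependence on $d$ is tight for penalized learners, but we do not know the right exponent for monotone ones.

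## A Missing Proofs

### A.1 Proof of Lemma 3.3

*Proof.* There are at most $H^2$ trees, each with at most $2^{H+1}$ nodes. The number of atoms is thus at most $4H^22^H\le2^{4H}$. Let $G_0$ be a matrix with $d$ rows and independent $\mathcal N(0,1/d)$ entries, with one column per edge vector.

**Step 1: Inner products.** This is the Johnson–Lindenstrauss argument [13]. For a fixed vector $\mathbf z$ and $0<r<1$, the chi-squared tail bound gives

$$\mathbb P\Big[\big|\|G_0\mathbf z\|^2-\|\mathbf z\|^2\big|>r\|\mathbf z\|^2\Big]\le2e^{-dr^2/8}.$$

Apply it with $r=\zeta/2$ to all sums and differences of two atoms. The total failure probability is at most $4\cdot2^{8H}e^{-12.5H}<1/2$. Outside this event, polarization shows that every inner product between atoms is preserved up to $\zeta/2$.

**Step 2: Spread.** A $d\times d$ matrix $B$ with independent $\mathcal N(0,1/d)$ entries satisfies $\mathbb P[\|B\|_{\mathrm{op}}>2+r]\le e^{-dr^2/2}$ for all $r>0$ [8].

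Fix an internal node of $T(h,2^\ell)$. There are at most $2^{\ell d}$ ways to choose $d$ of its children. Take $r=2\sqrt\ell$. With probability at least $1-2^{\ell d}e^{-2\ell d}\ge1-e^{-d}$, all the corresponding submatrices $B$ of $G_0$ have norm at most $4\sqrt\ell$.

On this event, no $d$ children can all satisfy $|\langle\theta,G_0\mathbf e_\omega\rangle|>4\sqrt{\ell/d}\,\|\theta\|$, since that would give $\|B^\top\theta\|>4\sqrt\ell\,\|\theta\|$. The failure probability over all nodes is at most $2^{4H}e^{-d}<1/2$.

**Step 3: Normalization.** Choose $G_0$ for which both steps succeed, and put $G=G_0/\sqrt{1+\zeta/2}$. Images of atoms now have norm at most $1$. Their inner products change by at most a further $\zeta/2$. The spread property is preserved. □

### A.2 Proof of Proposition 3.1

*Proof.* Let $\zeta=1/(16q^2)$. Fix $u\in W$ and write $u=G\mathbf u$, where

$$\mathbf u=\sum_\omega a_\omega\mathbf p_\omega+\sum_\omega a'_\omega\mathbf e_\omega$$

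is a finite convex combination. This representation is used only in the analysis. For a non-root node $\nu$, let $h_\nu$ be the depth of its tree, and put

$$A(\nu)=\sum_{\omega\succeq\nu}a_\omega,\qquad A'(\nu)=\sum_{\omega\succeq\nu}a'_\omega .$$

Then

$$\langle\mathbf u,\mathbf e_\nu\rangle=\frac{A(\nu)}{\sqrt{h_\nu}}+a'_\nu. \tag{8}$$

Let $\nu'$ be a checkpoint one level below a non-root checkpoint $\nu$. The path between them has $h/q$ edges, and $q\le\sqrt h$. Summing (8) along this path gives

$$A(\nu')\le q\langle\mathbf u,\mathbf p_{\nu'}-\mathbf p_\nu\rangle\le A(\nu)+A'(\nu). \tag{9}$$

Call a score *ideal* when it is computed from the bold vectors, before applying $G$. By (3), actual and ideal scores differ by at most $2q\zeta=1/(8q)$. The noise is bounded by $1/(4q)$. Hence:

- a candidate with ideal score at least $1/q$ is always selected;
- a candidate with ideal score at most $1/(8q)$ is never selected.

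**Step 1: Few candidates can be selected.** An edge vector with ideal score above $1/(8q)$ has $\langle\mathbf u,\mathbf e_\nu\rangle>1/(8q^2)$. By Bessel's inequality there are at most $64q^4$ of them.

Checkpoints of a given positive level have disjoint subtrees, across the whole collection. By (9), at most $8q$ per level have ideal score above $1/(8q)$. Altogether, at most $64q^4+8q^2\le M$ candidates can be selected at $u$.

**Step 2: Privacy.** Every score is $q$-Lipschitz in $u$. Indeed $\|e_\nu\|\le1$, and $\|p_{\nu'}-p_\nu\|^2\le1/q+4\zeta\le1$ for consecutive checkpoints. Scores on neighboring datasets therefore differ by at most $\Delta$.

The assumption on $n$ gives $\varepsilon'w/\Delta\ge\log(1+4M/\delta)$, and in particular $\Delta\le w$. Consider two translates of the noise density at distance at most $\Delta$. On their common support, their ratio is at most $e^{\varepsilon'}$. Each puts mass at most

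$$\frac{e^{\varepsilon'}-1}{2(e^{\varepsilon'w/\Delta}-1)}\le\frac\delta{4M}$$

outside the other's support. Each selection decision is thus $(\varepsilon/(4M),\delta/(4M))$-DP.

For a fixed pair of neighbors, all but at most $2M$ candidates are rejected with certainty on both datasets. Basic composition [9] over the remaining ones shows that the selected list is $(\varepsilon/2,\delta/2)$-DP.

Given $V$, the projected mean has sensitivity at most $2/n$. The last step of the algorithm is therefore $(\varepsilon/2,\delta/2)$-DP, by the Gaussian mechanism bound of Section 2.2. Composing the two parts gives $(\varepsilon,\delta)$-DP.

**Step 3: The selected span is close to the mean.** Call a non-root node $\nu$ *heavy* if $A(\nu)\ge1/q$. Non-root ancestors of a heavy node are heavy. For each node $\omega$, let $\omega^*$ be its deepest heavy ancestor, possibly $\omega$ itself, or the root if there is none.

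We choose an ancestor $\hat\omega$ of $\omega^*$ such that

$$p_{\hat\omega}\in V,\qquad\|\mathbf p_{\omega^*}-\mathbf p_{\hat\omega}\|^2\le\frac2q. \tag{10}$$

If $\omega^*$ is the root, take $\hat\omega=\omega^*$. Otherwise there are two cases.

- *The tree is not deep.* By (8), each edge leading to $\omega^*$ has ideal score at least $1/\sqrt h>1/q$. All these edges are selected, and we take $\hat\omega=\omega^*$.
- *The tree is deep.* Let $\nu'$ be the last checkpoint on the path to $\omega^*$. If its level is $0$ or $1$, take $\hat\omega$ to be the root. Otherwise take the checkpoint preceding $\nu'$. It is selected by (9), because $\nu'$ is heavy.

By (8), every $e_\omega$ with $a'_\omega\ge1/q$ is also selected. Hence $G\hat{\mathbf u}\in V$, where

$$\hat{\mathbf u}=\sum_\omega a_\omega\mathbf p_{\hat\omega}+\sum_{\omega:\,a'_\omega\ge1/q}a'_\omega\mathbf e_\omega .$$

The difference $\mathbf u-\hat{\mathbf u}$ is the sum of three vectors. The first satisfies

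$$\Big\|\sum_\omega a_\omega(\mathbf p_\omega-\mathbf p_{\omega^*})\Big\|^2=\sum_{\nu:\,A(\nu)<1/q}\frac{A(\nu)^2}{h_\nu}\le\frac1q\sum_\nu\frac{A(\nu)}{h_\nu}\le\frac1q .$$

The second is $\sum_\omega a_\omega(\mathbf p_{\omega^*}-\mathbf p_{\hat\omega})$, whose norm is at most $\sqrt{2/q}$ by (10). The third is $\sum_{a'_\omega<1/q}a'_\omega\mathbf e_\omega$, whose squared norm is at most $1/q$.

Both $\mathbf u$ and $\hat{\mathbf u}$ are convex combinations of atoms, since $0$ is an atom. By (3),

$$\operatorname{dist}(u,V)^2\le\|\mathbf u-\hat{\mathbf u}\|^2+4\zeta\le\frac{(2+\sqrt2)^2}q+\frac1{4q^2}\le\frac{12}q .$$

Finally, $\dim V\le M$ by Step 1. The Gaussian noise adds at most $32M\log(3/\delta)/(n\varepsilon)^2\le1/q$ to the expected squared error. Thus $\mathrm{Err}\le13/q$. □
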